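\documentclass[11pt,twoside]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{\textbf{Compressed sensing with tight frames via $l_q$-minimization from fewer measurements than the sparsity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether $l_q$-minimization with $q<1$ can lower the order of the number of measurements needed for signals that are $s$-sparse in a tight frame. For an orthonormal basis it cannot. For the union of two maximally incoherent bases of $\mR^n$, such as spikes and sines, we show that it gains a power of $n/s$. Stable recovery of all such signals takes $O(n(s/n)^{2/q-1})$ random measurements if $2/3<q\le1$, and $s^2/n$ up to logarithmic factors if $q\le 2/3$. For spikes and Walsh functions we prove lower bounds, valid for every measurement matrix, which match up to constants in the first range and up to logarithms in the second. At $s=4\sqrt n$ the optimal number has order $\sqrt n$ for $q=1$, and order exactly $\log^2n$ for every $q<2/3$. The upper bounds follow from a theorem for general tight frames, whose columns may be highly correlated.
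\end{abstract}

\section{Introduction}

Compressed sensing studies how a signal with few degrees of freedom can be found from few linear measurements \cite{CRT,Donoho}. The data are
\begin{equation}\label{model}
y=Af+z,\qquad \|z\|_2\le\varepsilon,
\end{equation}
with an $m\times n$ matrix $A$ and an unknown $f\in\mR^n$. Let the columns $D_1,\dots,D_d$ of an $n\times d$ matrix $D$ be a tight frame, normalized by $DD^*=I$. We call $f$ \emph{$s$-sparse} if $D^*f$ has at most $s$ nonzero entries. For $0<q\le1$ one estimates $f$ by a solution $\hat f$ of
$$
\min_{\tilde f\in\mR^n}\|D^*\tilde f\|_q\quad\mbox{subject to}\quad\|A\tilde f-y\|_2\le\varepsilon .\eqno{(P_{q,\varepsilon})}
$$
The usual form of a guarantee for this method is
\begin{equation}\label{estimate}
\|\hat f-f\|_2\le C_0\frac{\|D^*f-(D^*f)_{[s]}\|_q}{s^{1/q-1/2}}+C_1\varepsilon ,
\end{equation}
where $x_{[s]}$ keeps $s$ entries of $x$ of largest modulus.

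Cand\`es, Eldar, Needell and Randall \cite{CENR} introduced the $D$-RIP constant $\delta_s$, the least $\delta$ such that $\big|\|Ah\|_2^2-\|h\|_2^2\big|\le\delta\|h\|_2^2$ whenever $h$ is a combination of $s$ columns of $D$. They proved (\ref{estimate}) for $q=1$ under $\delta_{2s}<0.08$. Li and Lin \cite{LiLin} relaxed this to $\delta_{2s}<0.493$, and obtained (\ref{estimate}) for small $q$ under $\delta_{2s}<1/2$. For $q=1$ the sharp bound $1/\sqrt2$ of Cai and Zhang \cite{CaiZhang} was later extended to tight frames \cite{ZhangLi}. Gaussian matrices satisfy these conditions with $m$ of order $s\log(ed/s)$; see \cite{KR} for direct estimates. Extending \cite{CS}, Lin and Li \cite{LinLi} showed that
$$m\ge C'(q)\,s+qC''(q)\,s\log(d/s)$$
Gaussian measurements suffice, with bounded $C'(q)$ and $C''(q)$. Thus the logarithm fades as $q\to0$.

These results ignore the correlations between the columns of $D$, and they all ask for at least $s$ measurements. The $D$-RIP conditions cannot do otherwise, because $\delta_s<1$ forces $m\ge\min\{s,n\}$. For an orthonormal basis nothing is lost: the optimal order is $s\log(en/s)$ for every fixed $q$ \cite{FPRU}. The combination of redundant frames and $q<1$ in \cite{LiLin} therefore suggests a question. \emph{For a redundant tight frame, can the exponent $q$ change the order of the number of measurements, and how small does it have to be?}

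The closest work concerns $q=1$ and signals that are sparse in both time and frequency. Oymak and Hassibi \cite{OH} showed that a fixed signal with periodic supports of comparable sizes is recovered from $O(s\log\log n)$ Gaussian measurements. They observed that order $s$ appears to be needed, although such signals are scarce. Oymak, Jalali, Fazel, Eldar and Hassibi \cite{OJFEH} proved lower bounds of this kind for general combinations of norms. They also showed that, for sparse low-rank matrices, minimizing rank and support size does much better. Genzel, Kutyniok and M\"arz \cite{GKM} gave bounds for $q=1$ and a fixed signal in terms of the Gram matrix of $D$. At the other end, $q=0$, noiseless uniqueness only needs $m$ of the order of the dimension of the subspaces of sparse signals \cite{NDEG}. For spikes and sines this dimension is $O(s^2/n)$, by the Hilbert--Schmidt argument of \cite{DS}. A dimension count says nothing about a fixed $q>0$ or about noise, and for some analysis operators stable recovery at that level is impossible \cite{GPV}.

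We describe a frame by the following quantity.

\begin{definition}\label{defnu}
The effective coherence of a tight frame $D$ is
$$\nu(D)=\min\Big\{\max_{i,j}|Q_{ij}|:\ Q\in\mR^{d\times d},\ DQD^*=I\Big\}.$$
\end{definition}

An orthonormal basis has $\nu(D)=1$. For the union of two tight frames, $\nu(D)$ is at most the largest inner product \emph{between} the two, however coherent each of them is (Lemma \ref{examples}).

Our first result, Theorem \ref{general}, holds for every tight frame and $s\le\nu^{-2}$, where $\nu=\nu(D)$. It gives (\ref{estimate}) with $C_0=1$ and $C_1=4$ from
$$m\approx s\,(\nu^2s)^{\min\{1,\ 2/q-2\}}$$
subgaussian measurements, up to logarithmic factors. For two bases whose inner products are $O(n^{-1/2})$, Theorem \ref{special} shows that a constant multiple of
\begin{equation}\label{M}
M_q(n,s)=\begin{cases}
n\,(s/n)^{2/q-1},&2/3<q\le1,\\
(s^2/n)\log^4(en/s),&q=2/3,\\
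(s^2/n)\log^2(en/s),&0<q<2/3
\end{cases}
\end{equation}
measurements is enough. For every $q<1$ this is smaller than the bound of \cite{LinLi} by a power of $n/s$. In particular, all Dirac combs with $O(\sqrt n)$ nonzero coefficients are stably recovered by $l_{1/2}$-minimization from $O(\log^2n)$ measurements. For $q=1$ the theorem gives $O(s)$, without the factor $\log\log n$ and the periodicity assumption of \cite{OH}, and for all signals at once.

Our second result, Theorem \ref{sharp}, shows that the change at $q=2/3$ is real. For spikes and Walsh functions, no measurement matrix does better than (\ref{M}) by more than a constant factor when $q>2/3$. When $q<2/3$ the upper and lower bounds differ by at most one factor $\log(en/s)$, and they agree at $s=4\sqrt n$. We do not close the remaining logarithmic gaps. As in \cite{LiLin,LinLi}, the results concern global minimizers, and we make no claim about the cost of computing them for $q<1$.

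The main step is a counting form of the uncertainty principle. Up to constant accuracy, the logarithm of the number of $k$-sparse unit signals is at most about $(\nu k)^2$, rather than about $k$. Now let $\gamma=1/q-1/2$. Two signals in the relevant $l_q$-ball at distance $\rho$ have a difference which behaves like a $k$-sparse signal with $k=s\rho^{-1/\gamma}$. This scale contributes about $\nu s\rho^{1-1/\gamma}$ to the Gaussian width. So the coarse scales dominate exactly when $\gamma>1$, that is, when $q<2/3$.

Section 2 contains the notation and the counting lemma. Section 3 proves the recovery theorems, for general tight frames in Subsection 3.1 and for mutually incoherent pairs in Subsection 3.2. Section 4 proves the lower bounds.

\section{Lemmas}

Throughout, $0<q\le1$ and $\gamma=1/q-1/2\ge1/2$. The positive constants $c,C$ may change from line to line and may depend on $q$. We use that $\|\cdot\|_q^q$ is subadditive, and that $\|x\|_q\le k^\gamma\|x\|_2$ if $x$ has at most $k$ nonzero entries. Since $DD^*=I$, we have $\|D^*h\|_2=\|h\|_2$ and $\|D_i\|_2\le1$.

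\begin{lemma}\label{examples}
{\rm(a)} If $\Phi,\Psi$ are tight frames for $\mR^n$ and $D=2^{-1/2}[\Phi,\Psi]$, then $\nu(D)\le\max_{i,j}|\langle\Phi_i,\Psi_j\rangle|$.

{\rm(b)} If $d>n$, the columns of $D$ have equal norms, and $|\langle D_i,D_j\rangle|\le\mu\|D_i\|_2\|D_j\|_2$ for $i\ne j$, then $\nu(D)\le\mu n/(d-n)$.
\end{lemma}
\begin{proof}
Take, respectively,
$$Q=\begin{pmatrix}0&\Phi^*\Psi\\ \Psi^*\Phi&0\end{pmatrix}\qquad\mbox{and}\qquad Q=\frac{d\,D^*D-nI}{d-n}.$$
In both cases $DQD^*=I$. In the second case $\|D_i\|_2^2=n/d$, so the diagonal of $Q$ vanishes and the other entries are at most $\mu n/(d-n)$ in modulus.
\end{proof}

Fix a number $\nu\ge\nu(D)$, and a matrix $Q$ with $DQD^*=I$ and $|Q_{ij}|\le\nu$. For real $k>0$ put
$$K_q(k)=\{h\in\mR^n:\ \|h\|_2\le1,\ \|D^*h\|_q\le k^\gamma\},\qquad
\Lambda(k)=\log\Big(e+\frac d{(\nu k)^2}\Big).$$
The function $\Lambda$ is decreasing and at least $1$, and
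\begin{equation}\label{Lambda}
\log(e+d/k)\le\Lambda(k)\qquad\mbox{for }k\le\nu^{-2}.
\end{equation}
On $\mR^d$ we use the norm
$$\|\xi\|_{(k)}=\sup\{\langle\xi,x\rangle:\ \|x\|_2\le1,\ \|x\|_1\le\sqrt k\}.$$
The Gaussian width of a nonempty bounded set $S\subset\mR^n$ is $w(S)=\mE\sup_{h\in S}\langle g,h\rangle$, where $g$ is a standard Gaussian vector. It is invariant under translations of $S$. Diameters are Euclidean. The next three lemmas are standard.

\begin{lemma}\label{holder}
We have $K_q(k)\subset K_1(k)$.
\end{lemma}
\begin{proof}
Let $\theta=q/(2-q)$. H\"older's inequality gives $\|x\|_1\le\|x\|_q^\theta\|x\|_2^{1-\theta}$, and $\gamma\theta=1/2$.
\end{proof}

\begin{lemma}\label{subg}
Let $\xi\in\mR^d$ be random, with $\mE e^{u\xi_i}\le e^{u^2v^2/2}$ for all $i$ and all $u\in\mR$. The coordinates need not be independent. Then, for $0<k\le\nu^{-2}$,
$$\mE\|\xi\|_{(k)}\le4v\sqrt{k\Lambda(k)}.$$
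In particular, $w(K_1(k))\le4\sqrt{k\Lambda(k)}$.
\end{lemma}
\begin{proof}
For $a>0$ we have $\|\xi\|_{(k)}\le a\sqrt k+\big(\sum_i(|\xi_i|-a)_+^2\big)^{1/2}$. Moreover,
$$\mE(|\xi_i|-a)_+^2=\int_0^\infty2u\,\mathbb P(|\xi_i|>a+u)\,du\le\int_0^\infty4ue^{-(a^2+u^2)/(2v^2)}\,du=4v^2e^{-a^2/(2v^2)}.$$
Take $a=v\sqrt{2\Lambda(k)}$. By (\ref{Lambda}) the last expression is at most $4v^2k/d$. Hence $\mE\|\xi\|_{(k)}\le v\sqrt{2k\Lambda(k)}+2v\sqrt k$, which gives the first claim. For the second, note that $\langle g,h\rangle=\langle D^*g,D^*h\rangle\le\|D^*g\|_{(k)}$ on $K_1(k)$, and use $\xi=D^*g$ and $v=1$.
\end{proof}

\begin{lemma}\label{union}
If $S$ is the union of nonempty bounded sets $S_1,\dots,S_N$, then
$$w(S)\le\max_iw(S_i)+\diam(S)\sqrt{2\log N}.$$
\end{lemma}
\begin{proof}
Fix $h_0\in S$. The variable $X_i=\sup_{h\in S_i}\langle g,h-h_0\rangle$ has mean $w(S_i)$ and is a $\diam(S)$-Lipschitz function of $g$. Gaussian concentration \cite[Theorem 5.5]{BLM} gives $\mE e^{u(X_i-\mE X_i)}\le e^{u^2\diam(S)^2/2}$. By Jensen's inequality,
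$$\mE\max_i(X_i-\mE X_i)\le\frac{\log N}u+\frac{u\diam(S)^2}2\qquad(u>0).$$
It remains to optimize in $u$.
\end{proof}

We now count sparse signals. The proof uses the empirical method of Maurey \cite{Pisier}. Rudelson and Vershynin \cite{RV} used that method to cover, in the maximum norm, the image of an $l_1$-ball under a matrix with bounded entries. The additional point here is that the identity $DQD^*=I$ turns such a weak approximation into a Euclidean one.

\begin{lemma}\label{count}
Let $0<k\le\nu^{-2}$. Then $K_1(k)$ can be partitioned into $N$ sets of diameter at most $1/2$, where
$$\log N\le2^{13}\big(\nu k\Lambda(k)\big)^2.$$
\end{lemma}
\begin{proof}
For every $h\in\mR^n$,
\begin{equation}\label{identity}
\|h\|_2^2=\langle QD^*h,D^*h\rangle .
\end{equation}
Thus $\|h\|_2^2\le\nu\|D^*h\|_1^2\le\nu k$ on $K_1(k)$. If $\nu k\le1/16$, we can take $N=1$. Assume that $\nu k>1/16$, and put
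$$L=\lceil2^{12}(\nu k)^2\Lambda(k)\rceil\le2^{13}(\nu k)^2\Lambda(k).$$

Let $h\in K_1(k)$ and $x=D^*h$. Define a random vector $Z$ which equals $\sqrt k\operatorname{sgn}(x_j)Qe_j$ with probability $|x_j|/\sqrt k$, for $j=1,\dots,d$, and equals $0$ with the remaining probability. Then $\mE Z=Qx$, and the coordinates of $Z$ lie in $[-\nu\sqrt k,\nu\sqrt k]$. Let $\bar Z$ be the average of $L$ independent copies of $Z$. By Hoeffding's lemma, $\xi=\bar Z-Qx$ satisfies the hypothesis of Lemma \ref{subg} with $v=\nu\sqrt{k/L}$. Therefore
$$\mE\|\bar Z-Qx\|_{(k)}\le4\nu k\sqrt{\Lambda(k)/L}\le\frac1{16}.$$
Choose a value $\zeta(h)$ of $\bar Z$ with $\|\zeta(h)-Qx\|_{(k)}\le1/16$, and partition $K_1(k)$ into the level sets of $\zeta$.

Suppose that $\zeta(h)=\zeta(h')$, and let $x'=D^*h'$. Both $x$ and $-x'$ are admissible in the definition of $\|\cdot\|_{(k)}$. Hence (\ref{identity}) gives
$$\|h-h'\|_2^2=\langle Qx-Qx',x-x'\rangle\le2\|Qx-Qx'\|_{(k)}\le\frac14 .$$
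Finally, every $\zeta(h)$ is an average of $L$ vectors from the fixed list $0,\pm\sqrt kQe_1,\dots,\pm\sqrt kQe_d$. Since $L\ge2e(\nu k)^2$, we obtain
$$N\le\binom{2d+L}{L}\le\Big(e+\frac{2ed}L\Big)^L\le e^{L\Lambda(k)}.$$
This is the required bound.
\end{proof}

\begin{rem}
The inequality $\|h\|_2^2\le\nu\|D^*h\|_1^2$ is an uncertainty principle of the kind proved in \cite{DS}. It excludes nonzero $k$-sparse signals when $\nu k<1$. Lemma \ref{count} says that they remain few beyond this point.
\end{rem}

\section{Recovery via $l_q$-minimization}

We call $A$ \emph{subgaussian} if the entries of $\sqrt mA$ are independent copies of a fixed subgaussian variable with mean $0$ and variance $1$. Gaussian and Bernoulli matrices are examples. In this section constants may also depend on the law of that variable. We say that $A$ gives \emph{stable $l_q$-recovery of order $s$} if (\ref{estimate}) holds with $C_0=1$ and $C_1=4$ for all $f$, $z$, $\varepsilon$ as in (\ref{model}) and every solution $\hat f$ of $(P_{q,\varepsilon})$.

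We use the deviation inequality of Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}. If $A$ is subgaussian, $S$ is a nonempty subset of the unit sphere and $u\ge0$, then with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{deviation}
\sup_{h\in S}\big|\|Ah\|_2-1\big|\le C\,\frac{w(S)+u}{\sqrt m}.
\end{equation}
It reduces recovery to a width estimate by a familiar argument; compare the robust width property of \cite{CM}.

\begin{lemma}\label{reduction}
Let $1\le s\le d$. If $A$ is subgaussian and $m\ge Cw(K_q(s))^2$, then with probability at least $1-2e^{-cm}$ it gives stable $l_q$-recovery of order $s$.
\end{lemma}
\begin{proof}
The set $S=\{h:\|h\|_2=1,\ \|D^*h\|_q\le4^{1/q}s^\gamma\}$ is contained in $4^{1/q}K_q(s)$. Apply (\ref{deviation}) with $u$ a small multiple of $\sqrt m$. With the stated probability, $\|Ah\|_2\ge1/2$ for all $h\in S$. Fix such an $A$.

Let $h=\hat f-f$ and $\sigma=\|D^*f-(D^*f)_{[s]}\|_q$. Let $T$ be the set of $s$ indices kept in $(D^*f)_{[s]}$. Since $f$ is feasible,
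$$\|(D^*f)_T\|_q^q+\sigma^q\ge\|D^*\hat f\|_q^q\ge\|(D^*f)_T\|_q^q-\|(D^*h)_T\|_q^q+\|(D^*h)_{T^c}\|_q^q-\sigma^q.$$
It follows that
$$\|D^*h\|_q^q\le2\|(D^*h)_T\|_q^q+2\sigma^q\le2(s^\gamma\|h\|_2)^q+2\sigma^q.$$
If $\|h\|_2\le\sigma/s^\gamma$, we are done. Otherwise $h/\|h\|_2\in S$, and so $\|h\|_2\le2\|Ah\|_2\le4\varepsilon$.
\end{proof}

\subsection{General tight frames}

Put $\ell=\Lambda(\nu^{-2})=\log(e+\nu^2d)$. For $1\le s\le\nu^{-2}$ define
\begin{equation}\label{W}
W_q(s)=\begin{cases}
\nu^{-1}(\nu^2s\,\ell)^{1/q-1/2},&2/3<q\le1,\\
\nu s\,\Lambda(s)\log\big(e/(\nu^2s)\big),&q=2/3,\\
\nu s\,\Lambda(s),&0<q<2/3.
\end{cases}
\end{equation}

\begin{lemma}\label{width}
If $1\le s\le\nu^{-2}$, then $w(K_q(s))\le CW_q(s)$.
\end{lemma}
\begin{proof}
We use chaining, with the entropy estimated locally at each scale. For integers $j\ge0$ let
$$k_j=2^{1+j/\gamma}s,\qquad w_j=\sup\{w(S):\ \emptyset\ne S\subset K_q(s),\ \diam(S)\le2^{1-j}\}.$$
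Then $w_0=w(K_q(s))$, $2^{-j}=(2s/k_j)^\gamma$ and $k_{j+1}\le4k_j$.

Let $S$ be one of the sets defining $w_j$, and fix $h_0\in S$. For $h\in S$,
$$2^{j-1}\|D^*(h-h_0)\|_q\le2^{j-1+1/q}s^\gamma\le2^{j+\gamma}s^\gamma=k_j^\gamma.$$
Together with Lemma \ref{holder}, this shows that
\begin{equation}\label{local}
2^{j-1}(S-h_0)\subset K_q(k_j)\subset K_1(k_j).
\end{equation}
Suppose that $k_j\le\nu^{-2}$. By (\ref{local}) and Lemma \ref{count}, $S$ splits into $N$ sets of diameter at most $2^{-j}$, with $\sqrt{2\log N}\le2^7\nu k_j\Lambda(k_j)$. Lemma \ref{union} gives
$$w_j\le w_{j+1}+2^{8-j}\nu k_j\Lambda(k_j).$$
By (\ref{local}) and Lemma \ref{subg}, we also have $w_j\le2^{3-j}\sqrt{k_j\Lambda(k_j)}$.

Set $k_*=\nu^{-2}$ if $\gamma\ge1$, and $k_*=\nu^{-2}/\ell$ if $\gamma<1$. If $2s\le k_*$, let $J$ be the last index with $k_J\le k_*$, so that $k_J>k_*/4$. Using the first bound for $j<J$ and the second for $j=J$, we get
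\begin{equation}\label{chain}
w(K_q(s))\le Cs^\gamma\Big(\nu\sum_{j<J}k_j^{1-\gamma}\Lambda(k_j)+k_J^{1/2-\gamma}\Lambda(k_J)^{1/2}\Big).
\end{equation}
If $2s>k_*$, we use instead the consequence of Lemmas \ref{holder} and \ref{subg} that
\begin{equation}\label{direct}
w(K_q(s))\le4\sqrt{s\Lambda(s)}.
\end{equation}

\emph{Case 1: $q\le2/3$, that is, $\gamma\ge1$.} If $2s>k_*$, then $\sqrt s\le\sqrt2\,\nu s$, and (\ref{direct}) is enough. Otherwise $k_J^{-1/2}\le2\nu$ and $\Lambda(k_j)\le\Lambda(s)$, so (\ref{chain}) yields
$$w(K_q(s))\le C\nu s\Lambda(s)\sum_{j=0}^J(s/k_j)^{\gamma-1}.$$
For $\gamma>1$ the sum is bounded by a convergent geometric series. For $\gamma=1$ it equals $J+1=\log_2(k_J/s)\le\log_2(1/(\nu^2s))$.

\emph{Case 2: $q>2/3$, that is, $1/2\le\gamma<1$.} For $k\le k_*$,
\begin{equation}\label{logs}
\Lambda(k)\le\ell+2\log\frac{1}{\nu^2k}=\ell+2\log\ell+2\log\frac{k_*}k\le\ell\Big(3+2\log\frac{k_*}k\Big).
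\end{equation}
If $2s>k_*$, then $\Lambda(s)\le\Lambda(k_*/2)\le5\ell$ and $\nu^2s\ell>1/2$. Hence (\ref{direct}) gives
$$w(K_q(s))\le C\nu^{-1}(\nu^2s\ell)^{1/2}\le C\nu^{-1}(\nu^2s\ell)^{\gamma}.$$
Now let $2s\le k_*$. The $k_j$ form a geometric sequence and $1-\gamma>0$, so (\ref{logs}) gives
$$\nu\sum_{j<J}k_j^{1-\gamma}\Lambda(k_j)\le\nu\ell k_*^{1-\gamma}\sum_{j<J}\Big(\frac{k_j}{k_*}\Big)^{1-\gamma}\Big(3+2\log\frac{k_*}{k_j}\Big)\le C\nu\ell k_*^{1-\gamma}=\frac{C}{\nu k_*^{\gamma}}.$$
Similarly, $k_J^{1/2-\gamma}\Lambda(k_J)^{1/2}\le Ck_*^{-\gamma}\sqrt{k_*\ell}=C/(\nu k_*^\gamma)$. Thus (\ref{chain}) is at most $C\nu^{-1}(s/k_*)^\gamma=CW_q(s)$.
\end{proof}

We can now state the recovery theorem for an arbitrary tight frame.

\begin{thm}\label{general}
Let $D$ be an $n\times d$ tight frame, $\nu\ge\nu(D)$, $0<q\le1$ and $1\le s\le\min\{d,\nu^{-2}\}$. Let $A$ be subgaussian with
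$$m\ge C\,W_q(s)^2,$$
where $W_q(s)$ is given by {\rm(\ref{W})}. Then, with probability at least $1-2e^{-cm}$, the following holds for all $f\in\mR^n$ and all $y=Af+z$ with $\|z\|_2\le\varepsilon$. Every solution $\hat f$ of $(P_{q,\varepsilon})$ satisfies
$$\|\hat f-f\|_2\le\frac{\|D^*f-(D^*f)_{[s]}\|_q}{s^{1/q-1/2}}+4\varepsilon .$$
\end{thm}
\begin{proof}
By Lemma \ref{width}, the hypothesis of Lemma \ref{reduction} is satisfied.
\end{proof}

\subsection{Special case: two mutually incoherent frames}

\begin{thm}\label{special}
Let $\Phi,\Psi$ be tight frames for $\mR^n$ with at most $\beta n$ columns in total, and suppose that $|\langle\Phi_i,\Psi_j\rangle|\le\sqrt{\beta/n}$ for all $i,j$. Let $D=2^{-1/2}[\Phi,\Psi]$ and $1\le s\le n$. If $A$ is subgaussian and
$$m\ge C_\beta M_q(n,s),$$
with $M_q$ as in {\rm(\ref{M})}, then with probability at least $1-2e^{-cm}$ it gives stable $l_q$-recovery of order $s$. The constant $C_\beta$ depends only on $\beta$, $q$ and the law of the entries of $\sqrt mA$.
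\end{thm}
\begin{proof}
By Lemma \ref{examples} we may take $\nu^2=\beta/n$. Suppose that $s\le n/\beta$. Then
$$\ell\le\log(e+\beta^2),\qquad\Lambda(s)\le\log(e+n^2/s^2)\le2\log(en/s).$$
Since $\beta\ge2$, we also have $\log(e/(\nu^2s))\le\log(en/s)$. Hence $W_q(s)^2\le C_\beta M_q(n,s)$, and Theorem \ref{general} applies. If $s>n/\beta$, then $w(K_q(s))^2\le n\le C_\beta M_q(n,s)$, and Lemma \ref{reduction} applies directly.
\end{proof}

\begin{rem}
The frame $\Psi$ may be highly coherent. For instance, let $\Phi=I$, and let $\Psi$ consist of the first $n$ rows of the orthogonal Hartley matrix of order $rn$, with a fixed integer $r$. This is a real oversampled Fourier frame. Its entries are at most $\sqrt{2/(rn)}$ in modulus, so one can take $\beta=r+1$.
\end{rem}

\begin{rem}
The theorem also holds for complex spikes and sines of any length $n$. Here one minimizes $\|\tilde f\|_q^q+\|F\tilde f\|_q^q$, where $F$ is the unitary Fourier matrix, and $A$ is a subgaussian matrix acting on $\mathbb C^n=\mR^{2n}$. Indeed, as a real matrix $F$ is orthogonal, with entries at most $n^{-1/2}$ in modulus. Splitting complex coefficients into real and imaginary parts multiplies $\|\cdot\|_q^q$ by at most $2$. So the proof of Lemma \ref{reduction} applies with $8^{1/q}$ in place of $4^{1/q}$.
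\end{rem}

\section{Lower bounds for $l_q$-minimization}

We say that $A$ gives \emph{exact $l_q$-recovery of order $s$} if every $s$-sparse $f$ is the unique solution of $(P_{q,0})$ with $y=Af$. Stable recovery implies exact recovery. Let $m_q(D,s)$ be the least number of rows of a matrix with this property. No randomness is assumed, and the matrix may be adapted to $D$. Clearly $m_q(D,s)$ is nondecreasing in $s$.

The first lemma is the volume argument of \cite{FPRU}, written for frames.

\begin{lemma}\label{packing}
Let $u_1,\dots,u_N\in\mR^n$ satisfy $\|D^*u_i\|_q^q\le R$. Suppose that, for $i\ne j$, the signal $u_i-u_j$ is $s$-sparse and $\|D^*(u_i-u_j)\|_q^q\ge r>0$. Then
$$m_q(D,s)\ge\frac{q\log N}{\log(1+2R/r)}.$$
\end{lemma}
\begin{proof}
Let $A$ have $m$ rows and give exact $l_q$-recovery of order $s$. The set $B=\{Ah:\|D^*h\|_q^q<r/2\}$ is a bounded open subset of the range of $A$, which has dimension at most $m$. If $Au_i+B$ met $Au_j+B$ for some $i\ne j$, we would have $A(u_i-u_j)=Ah$ with $\|D^*h\|_q^q<r$. Then $u_i-u_j$ would not be recovered. So the $N$ translates are disjoint. They all lie in $(1+2R/r)^{1/q}B$, and comparison of volumes gives $N\le(1+2R/r)^{m/q}$.
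\end{proof}

For a power of two $k$, let $H_k$ be the Walsh--Hadamard matrix with entries $\pm k^{-1/2}$, in Sylvester's ordering. It is symmetric and orthogonal, and $H_{ak}=H_a\otimes H_k$. It maps the all-ones vector $\one$ to $\sqrt k\,e_1$. Until the end of the proof of Theorem \ref{sharp}, we take
\begin{equation}\label{walsh}
n=4^p,\qquad D=2^{-1/2}[I,H_n].
\end{equation}
In the next three lemmas $s$ is a power of two with $4\sqrt n\le s\le n$, and
$$k=s/2,\qquad a=n/k,\qquad b=k/a=s^2/(4n).$$
These are powers of two, with $2\le a\le k$ and $b\ge4$.

The next proof compares a signal with its projection on the row space of $A$. The ratio of their norms also governs the lower bounds for convex programs in \cite{OJFEH}.

\begin{lemma}\label{low1}
We have $m_q(D,s)\ge\dfrac n2\Big(\dfrac s{4n}\Big)^{2/q-1}$.
\end{lemma}
\begin{proof}
The signals $f_{ij}=e_i\otimes H_ke_j$, with $i\le a$ and $j\le k$, form an orthonormal basis of $\mR^n$. Each has $k$ nonzero entries, all of modulus $k^{-1/2}$, and $H_nf_{ij}=H_ae_i\otimes e_j$ has $a\le k$ nonzero entries. So $f_{ij}$ is $s$-sparse, and $\|D^*f_{ij}\|_q\ge2^{-1/2}k^\gamma$.

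Let $A$ have $m$ rows and give exact $l_q$-recovery of order $s$. Let $\Pi$ be the orthogonal projection onto its row space. Since $\sum_{i,j}\|\Pi f_{ij}\|_2^2\le m$, some $f=f_{ij}$ satisfies $\|\Pi f\|_2^2\le m/n$. As $A\Pi f=Af$ and $f$ is recovered,
$$2^{-1/2}k^\gamma\le\|D^*f\|_q\le\|D^*\Pi f\|_q\le(2n)^\gamma\sqrt{m/n}.$$
Squaring proves the claim.
\end{proof}

\begin{lemma}\label{low2}
We have $m_q(D,s)\ge\dfrac{s^2}{4n}$ and $m_q(D,s)\ge\dfrac{q}{16\log7}\,\dfrac{s^2}n\log\dfrac ns$.
\end{lemma}
\begin{proof}
Let $v\in\mR^k$ have at most $b$ nonzero entries. Then $\one\otimes v\in\mR^a\otimes\mR^k$ has at most $ab=k$ nonzero entries, and so does $H_n(\one\otimes v)=\sqrt a\,e_1\otimes H_kv$. Thus $\one\otimes v$ is $s$-sparse. Fixing the support of $v$ gives a $b$-dimensional space of $s$-sparse signals, on which $A$ must be injective. This proves the first bound.

Let $t=b/2$. By \cite[Lemma 10.12]{FR}, there is a family of at least
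$$\big(k/(4t)\big)^{t/2}=(n/s)^{s^2/(16n)}$$
subsets of $\{1,\dots,k\}$, each of size $t$, any two of which share fewer than $t/2$ elements. For $T$ in this family put $u_T=\sqrt2\,\one\otimes\one_T$, where $\one_T$ is the indicator of $T$. The first half of $D^*u_T$ consists of $at=k/2$ ones and otherwise zeros. The second half has at most $k$ nonzero entries and Euclidean norm $\sqrt{k/2}$. Hence $\|D^*u_T\|_q^q\le k/2+k$.

For $T\ne T'$ the vector $\one_T-\one_{T'}$ has between $t$ and $b$ nonzero entries. So $u_T-u_{T'}$ is $s$-sparse, and $\|D^*(u_T-u_{T'})\|_q^q\ge at=k/2$. Lemma \ref{packing} with $R/r=3$ gives the second bound.
\end{proof}

\begin{lemma}\label{low3}
We have $m_q(D,s)\ge\dfrac{\log2}{\log3}\,q\,p^2$.
\end{lemma}
\begin{proof}
Index the coordinates by $\mathbb F_2^{2p}$, so that $(H_n)_{ij}=n^{-1/2}(-1)^{i\cdot j}$. A subspace $V$ of dimension $p$ has $\sqrt n$ elements, and $H_n\one_V=\one_{V^\perp}$. For $u_V=\sqrt2\,\one_V$ we therefore have $D^*u_V=(\one_V,\one_{V^\perp})$ and $\|D^*u_V\|_q^q=2\sqrt n$.

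Two different subspaces of dimension $p$ share at most $\sqrt n/2$ elements. This applies both to $V,V'$ and to $V^\perp,V'^\perp$. Hence $\|D^*(u_V-u_{V'})\|_q^q\ge2\sqrt n$, and $u_V-u_{V'}$ is $4\sqrt n$-sparse. The graphs of the linear maps of $\mathbb F_2^p$ into itself give $2^{p^2}$ such subspaces. Now apply Lemma \ref{packing} with $R=r$.
\end{proof}

These bounds combine with Theorem \ref{special} as follows.

\begin{thm}\label{sharp}
Let $D$ be the frame {\rm(\ref{walsh})} and let $4\sqrt n\le s\le n$. There are constants $c,C>0$, depending only on $q$, with the following properties.
\begin{itemize}
\item[{\rm(a)}] If $2/3<q\le1$, then
$$c\,n\Big(\frac sn\Big)^{2/q-1}\le m_q(D,s)\le C\,n\Big(\frac sn\Big)^{2/q-1}.$$
\item[{\rm(b)}] If $0<q<2/3$, then
$$c\Big(\frac{s^2}n\log\frac{en}s+\log^2n\Big)\le m_q(D,s)\le C\,\frac{s^2}n\log^2\frac{en}s.$$
For $q=2/3$ the same holds with $\log^4(en/s)$ in the upper bound.
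\end{itemize}
In particular, $m_q(D,4\sqrt n)$ has order $n^{3/2-1/q}$ for $2/3<q\le1$, and order $\log^2n$ for $0<q<2/3$.
\end{thm}
\begin{proof}
For the upper bounds, apply Theorem \ref{special} with $\beta=2$ and a Gaussian matrix. Since $M_q(n,s)\ge s^2/n\ge16$, the probability of success is positive when $C$ is large. For the lower bounds, replace $s$ by the largest power of two not exceeding it. This number is at least $4\sqrt n$ and larger than $s/2$. Then Lemma \ref{low1} gives (a), and Lemmas \ref{low2} and \ref{low3} give (b).
\end{proof}

\begin{rem}
The first bound in Lemma \ref{low2} holds for every reconstruction method. Thus, for this frame and $q\le2/3$, no method needs fewer measurements than $(P_{q,\varepsilon})$, apart from logarithmic factors.
\end{rem}

\begin{rem}
The powers of $\nu$ and $s$ in Theorem \ref{general} remain optimal when the dimension is much larger than $\nu^{-2}$. Let $D'$ be block diagonal, with any number of copies of the frame (\ref{walsh}). Then $\nu(D')\le\nu:=2^{-p}$. Restricting a measurement matrix to one block shows that $m_q(D',s)\ge m_q(D,s)$. Hence
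$$m_q(D',s)\ge c\,s\,(\nu^2s)^{\min\{1,\ 2/q-2\}}\qquad\mbox{for }4/\nu\le s\le\nu^{-2}.$$
\end{rem}

\begin{rem}
For Gaussian matrices and $q>2/3$, Theorem \ref{special} is sharp for every frame that it covers, provided that a nonzero $s$-sparse signal exists. Indeed, let $D$ be any tight frame, let $s\le d$, and let $f$ be an $s$-sparse unit signal. Let $\Pi$ be the projection onto the row space of $A$. The signal $h=f-\Pi f$ gives the data $y=0$, for which the minimizer is $0$. Stable recovery of order $s$ therefore implies
$$\|h\|_2\le s^{-\gamma}\|D^*h-D^*f\|_q\le(d/s)^\gamma\|\Pi f\|_2 .$$
So $1=\|h\|_2^2+\|\Pi f\|_2^2\le2(d/s)^{2\gamma}\|\Pi f\|_2^2$. By rotation invariance, $\mE\|\Pi f\|_2^2\le m/n$. Stable recovery with probability at least $1/2$ thus requires $m\ge\frac n4(s/d)^{2/q-1}$.
\end{rem}

\end{document}
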